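# Safe merit function switches for primal-dual Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exact-Hessian primal-dual Newton method for equality constrained problems when the merit function of its backtracking line search is chosen afresh at every iteration. The candidates are the squared KKT residual and the penalty functions with a convex penalty term. A *switching rule* is any function of the current objective value, multipliers and Newton system. It has no memory and does not see the position of the iterate. A rule is *safe* if the method cycles on no regular problem. We prove that a rule is safe if and only if a single function of the objective, the constraint values and the residual decreases in all its steps. For rules that ignore the objective value we determine the safe ones explicitly: the residual must be activated by a threshold on the residual itself, and the active penalty function must be the smallest one, up to fixed additive constants. These rules converge under compactness and uniform descent assumptions, and quadratically if the threshold is positive. The threshold remains necessary on unconstrained strongly convex problems in three or more variables. We also show that the interior point algorithm of Tzallas-Regas and Rustem, without its monotonicity safeguard, can cycle from an open set of starting points.

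**Keywords:** Nonlinear programming, switching merit functions, cycling, global convergence, cyclic monotonicity, PDIP

## 1 Introduction

The problem under study is

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0, \tag{NLP}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are of class $C^3$. Except in Sections 8 and 9 we assume $1\le m<n$. The *Lagrangian function* is $\mathcal L(w)=f(x)-\langle y,h(x)\rangle$, with $w=(x,y)$.

Tzallas-Regas and Rustem [15], building on [1], solve the barrier subproblems of a primal-dual interior point (PDIP) method by switching among three merit functions: the $l_\infty$ penalty function, the quadratic penalty function and the squared KKT residual. They note that if the switching never ends, none of the three need decrease monotonically. They therefore add the safeguard that the quadratic penalty function must never increase. Their experiments are about as successful without it. This raises the question that we answer here: *which switching rules need no safeguard?*

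Convergence with a fixed merit function goes back to Han [8] for exact penalty functions, and to El-Bakry et al. [5] for the residual in PDIP. Filters [6] and flexible penalty functions [4] relax monotonicity by storing information from earlier iterations. For particular ways of changing the merit function, cycles were found by Chamberlain [3] and by Ascher and Osborne [2]. These are sufficient conditions and individual counterexamples. To our knowledge, no necessary and sufficient condition has been given.

We give one for all rules without memory, assuming no continuity of the rule (Theorems 1 and 2). Sufficiency is the majorization-minimization principle [10]. The new part is necessity, and it rests on turning any circular sequence of comparisons made by the rule into an actual cycle of Newton's method. Once such sequences are excluded, we apply constructions of Rader [12], and of Rockafellar [14] and Rochet [13].

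Building cycles by interpolation is also the approach of Goujaud et al. [7] to first order methods. They ask whether a method that fails on a class of functions must cycle on one of them. For switching in Newton's method on strongly convex functions, Theorem 5 shows that it must.

**Remark 1.1 (Notation)** Superscript $(k)$ denotes iterates, and subscripts label the members of a finite list. Indices of a cyclic list are read modulo its length. The $i$-th component of $y$ is $[y]_i$, and $\|\cdot\|$ is the Euclidean norm.

Sections 2–4 describe the framework, the algorithm and the merit functions. Section 5 constructs cycles, and Section 6 classifies the safe rules. Convergence is proved in Section 7. Section 8 treats strongly convex problems, and Section 9 the algorithm of [15].

## 2 Primal-Dual framework

The KKT conditions of (NLP) are $F(w)=0$, where $F=(\nabla_x\mathcal L,h)$. At a point $w$ put $g=\nabla f(x)$, $A=\nabla h(x)\in\mathbb R^{n\times m}$ and $B=\nabla_x^2\mathcal L(w)$. The Newton equation $F'(w)\,\delta w=-F(w)$ reads

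$$B\,\delta x-A\hat y=-g,\qquad A^T\delta x=-h,\qquad \hat y=y+\delta y. \tag{1}$$

It has a unique solution under the following assumptions.

**(A1)** $A$ has full column rank.

**(A2)** $B$ is symmetric, and positive definite on the null space of $A^T$.

A *state* is any tuple $\xi=(f,y,g,h,A,B)$ of a number, vectors and matrices of these dimensions that satisfies (A1) and (A2). It determines $\delta x$ and $\hat y$ through (1). It also determines the *residual* and the *value*

$$R=\big(\|g-Ay\|^2+\|h\|^2\big)^{1/2},\qquad v(\xi)=(f,h,R)\in\mathcal V=\mathbb R\times\mathbb R^m\times[0,\infty).$$

We call (NLP) *regular* if $f$ and $h$ are $C^\infty$, $f$ is coercive, the feasible set is nonempty, and (A1) holds at every $x$.

## 3 Algorithm formulation

A *switching rule* $T$ assigns to each state $\xi$ one of the merit functions of Section 4, denoted $T_\xi$. Each merit function comes with a predicted decrease $\phi$. A state is *admissible* if $\delta x\ne0$ and the predicted decrease of $T_\xi$ is positive.

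Fix $\theta\in(0,1)$ and $c\in(0,\frac12)$, and let $\Theta=\{1,\theta,\theta^2,\dots\}$.

**Algorithm 1** Newton method with switching rule $T$

1. Stop unless the data at $w^{(k)}$ form an admissible state $\xi$.
2. Set $\Phi:=T_\xi$, and let $\alpha$ be the largest element of $\Theta$ that satisfies the *Armijo condition*
$$\Phi(w^{(k)}+\alpha\,\delta w)\le\Phi(w^{(k)})-c\alpha\phi. \tag{2}$$
3. Set $x^{(k+1)}:=x^{(k)}+\alpha\,\delta x$ and $y^{(k+1)}:=y^{(k)}+\alpha_y\,\delta y$. Increase $k$ and return to Step 1.

Unless stated otherwise, either of the following dual stepsize conventions may be in force.

**(D1)** $\alpha_y=\alpha$ at every iteration.

**(D2)** $\alpha_y=\alpha$ when the residual is selected, and $\alpha_y=1$ when a penalty function is selected.

## 4 Merit functions and switches

All merit functions are continuous functions on $\mathcal V$. We also regard them as functions of $w$.

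### 4.1 The penalty functions

Let $\mathcal P$ be the set of convex functions $P:\mathbb R^m\to[0,\infty)$ with $P(0)=0$. For $P\in\mathcal P$ put

$$\Phi_P=f+P(h),\qquad \phi=P(h)-\langle g,\delta x\rangle.$$

The functions $\Phi_1$ and $\Phi_2$ of [15] correspond to $P=\sigma\|\cdot\|_\infty$ and $P=\sigma\|\cdot\|^2$. Different penalty parameters count as different merit functions.

We have $h(x+\alpha\delta x)=(1-\alpha)h(x)+O(\alpha^2\|\delta x\|^2)$. Convexity and local Lipschitz continuity of $P$ then give, for $0\le\alpha\le1$,

$$\Phi_P(w+\alpha\,\delta w)\le\Phi_P(w)-\alpha\phi+C\alpha^2\|\delta x\|^2. \tag{3}$$

### 4.2 The KKT residual

The remaining merit function is $\Phi_3=\frac12R^2$, with $\phi=R^2$. Taylor's theorem gives

$$\|F(w+\alpha\,\delta w)\|\le(1-\alpha)R+C\alpha^2\|\delta w\|^2. \tag{4}$$

By (3) and (4), the line search terminates at every admissible state.

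### 4.3 Merit function switches

A rule is *safe* if Algorithm 1 has no periodic run on any regular problem.

A *loop* of $T$ is a cyclic list of admissible states $\xi_1,\dots,\xi_q$ whose values $v_j=v(\xi_j)$ satisfy

$$T_{\xi_j}(v_{j+1})<T_{\xi_j}(v_j),\qquad j=1,\dots,q. \tag{5}$$

Necessarily $q\ge2$. A loop is only a list of comparisons. Its Newton steps need not lead from one state to the next.

**Remark 4.1** Safety excludes cycles, but it does not exclude a stop for lack of descent, where a practical method would raise its penalty parameter. It must also hold without a priori bounds on derivatives. The problems constructed below depend on the rule and may be badly conditioned.

## 5 Construction of cycles

Between consecutive states of a loop we insert states that steer $x$ and $y$ to their next values. The rule acts on the inserted states too, so the construction must succeed whatever it selects there.

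**Lemma 1 (Connectors)** *Let $f\in\mathbb R$, $y,\hat y,h\in\mathbb R^m$, $d\in\mathbb R^n\setminus\{0\}$ and $R>\|h\|$ satisfy*

$$(R^2-\|h\|^2)^{1/2}\,\|d\|\ge|\langle y,h\rangle-1|. \tag{6}$$

*Then there is a state with value $(f,h,R)$ and multiplier $y$ for which (1) has the solution $(d,\hat y)$ and $\langle g,d\rangle=-1$.*

**Proof :** Since $m<n$, there is a matrix $A_0$ of full column rank with $A_0^Td=0$. The matrix $A=A_0-dh^T/\|d\|^2$ has full column rank, and $A^Td=-h$.

By (6), and because $n\ge2$, some vector $r$ satisfies $\|r\|^2=R^2-\|h\|^2$ and $\langle r,d\rangle=\langle y,h\rangle-1$. Put $g=Ay+r$. The residual is then $R$, and $\langle g,d\rangle=-1$.

Choose a symmetric $B_0$ with $B_0d=A\hat y-g$. Put $B=B_0+\lambda\Pi$, where $\Pi$ is the orthogonal projector onto $d^\perp$. Then (1) holds for every $\lambda$. The quadratic form of $\Pi$ vanishes only on multiples of $d$. The vector $d$ lies in the null space of $A^T$ only if $h=0$, and in that case $\langle d,B_0d\rangle=1$. By compactness of the unit sphere, (A2) holds for large $\lambda$. □

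We call such a state a *connector*. Its predicted decrease is $1+P(h)$ or $R^2$, so it is admissible for every rule.

A *closed chain* is a cyclic list of triples $(x_k,\xi_k,\alpha_k)$, with $\xi_k$ admissible and $\alpha_k\in\Theta$, that has two properties. First, $(x_{k+1},y_{k+1})$ results from Step 3 of Algorithm 1 with stepsize $\alpha_k$. Second,

$$T_{\xi_k}(v(\xi_{k+1}))<T_{\xi_k}(v(\xi_k))-c\alpha_k\phi_k. \tag{7}$$

Its *rejected points* are the points $x_k+\beta\,\delta x_k$ with $\beta\in\Theta$ and $\beta>\alpha_k$. The chain is *simple* if the $x_k$ and the rejected points are all distinct.

**Lemma 2 (Closing a loop)** *A loop of length $q$ can be completed by connectors to a simple closed chain of length $4q$.*

**Proof :** The proof has three parts.

*Values.* Write $v_j=(f_j,h_j,R_j)$. We have $R_j>0$, because $\delta x_j\ne0$. For $\mu>0$ and $l=0,1,2,3$ define

$$v_j^l=\big(f_j+l\mu,\ (1+\mu)^lh_j,\ (1+2\mu)^lR_j\big).$$

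For $l\ge1$ the last entry exceeds the norm of the middle one. Lemma 1 therefore supplies connectors with this value for every sufficiently long direction.

By (5) and continuity we can fix $\mu$ so that $T_{\xi_j}(v^3_{j+1})<T_{\xi_j}(v_j)$ for all $j$. Then fix $\alpha\in\Theta$ with $\alpha\le\mu/(1+\mu)$, so small that (7) holds for the step from $\xi_j$ to the value $v_{j+1}^3$. We claim:

> (∗) A step with stepsize $\alpha$ from a connector of value $v_j^l$, $l\ge1$, to the value $v_j^{l-1}$ satisfies (7) for every merit function.

Let $h$ and $R$ belong to the connector. By convexity, $\Phi_P$ decreases by at least
$$\mu+\tfrac{\mu}{1+\mu}P(h)\ge\alpha(1+P(h))=\alpha\phi.$$
The function $\Phi_3$ decreases by $\frac12R^2\big(1-(1+2\mu)^{-2}\big)\ge\frac12\alpha\phi$. Since $c<\frac12$, the claim follows.

*Multipliers.* For each $j$ we build a block. It starts with $\xi_j$ at the origin, with stepsize $\alpha$, and continues with connectors $\eta^3,\eta^2,\eta^1$. Each connector inherits its position and its multiplier $y$ from the preceding step.

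Give $\eta^3$ the value $v^3_{j+1}$, the stepsize $\alpha$, and $\hat y=y+(y_{j+1}-y)/\alpha$. Give $\eta^2$ the vector $\hat y=y_{j+1}$. The value and stepsize of $\eta^2$ depend on the step taken at $\eta^3$.

- Suppose that the dual stepsize at $\eta^3$ is $\alpha$. Then $\eta^2$ already has multiplier $y_{j+1}$. Give it the value $v^2_{j+1}$ and the stepsize $\alpha$.
- Otherwise (D2) is in force and a penalty function is selected at $\eta^3$, so (7) there does not involve the next residual. Give $\eta^2$ the value $v^2_{j+1}$, but with its residual raised to a number $R$ such that $(1-2c)R^2>(1+2\mu)^2R_{j+1}^2$. Take stepsize $1$ if $T$ selects $\Phi_3$ at $\eta^2$, and stepsize $\alpha$ if not. Either way the dual stepsize is $1$.

In both cases (7) holds at $\eta^3$, it holds at $\eta^2$ with next value $v^1_{j+1}$, and the multiplier after $\eta^2$ is $y_{j+1}$.

We choose the directions of $\eta^3$ and $\eta^2$ long enough for (6). We also choose them so that the open rays along them miss the finitely many points of the block already placed, including the rejected ones. The points of the block are then distinct.

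*Positions.* Let $e_j$ be the position reached after $\eta^2$. Translate block $j$ by a vector $p_j$. At $p_j+e_j$ place $\eta^1$, with value $v_{j+1}^1$, stepsize $\alpha$, $y=\hat y=y_{j+1}$ and direction $(p_{j+1}-p_j-e_j)/\alpha$. Condition (6) holds when the $p_j$ are far apart. By (∗) we now have a closed chain.

The rejected points of $\eta^1$ are $(1-s)(p_j+e_j)+sp_{j+1}$ for finitely many $s>1$. Every other point is some $p_j$ plus a fixed offset, and the offsets within a block are distinct. Since $q\ge2$, these are pairwise different affine functions of $(p_1,\dots,p_q)$. A generic choice of widely separated $p_j$ makes the chain simple. □

**Lemma 3 (Interpolation)** *Every simple closed chain is a periodic run of Algorithm 1 on a regular problem.*

**Proof :** Near a point $x_k$ with state $(f_k,y,g,h_k,A,B)$ prescribe

$$\begin{aligned}[h]_i(x_k+s)&=[h_k+A^Ts]_i+\tfrac12\langle s,H_is\rangle,\\ f(x_k+s)&=f_k+\langle g,s\rangle+\tfrac12\Big\langle s,\Big(B+\sum_i[y]_iH_i\Big)s\Big\rangle+\tfrac16E[s,s,s].\end{aligned}\tag{8}$$

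The symmetric matrices $H_i$ and the symmetric tensor $E$ are arbitrary. For any choice of them, the state at $(x_k,y)$ is $\xi_k$.

Near each rejected point let $f$ equal a constant $M$, and let $h$ be affine and surjective with a value of norm $M$ at that point. Every merit function is at least $\min\{M,M^2/2\}$ there. For large $M$ the line search therefore rejects these points, and by (7) it accepts $\alpha_k$.

It remains to extend $f$ and $h$. Append $n-m\ge1$ affine functions to each local definition of $h$. Do this so that the resulting maps into $\mathbb R^n$ have positive Jacobian determinants and pairwise distinct values at their base points.

We use the following standard fact. For $n\ge2$, finitely many germs of orientation preserving $C^\infty$ diffeomorphisms, with distinct base points and distinct values, are germs of one diffeomorphism of $\mathbb R^n$. (One first moves the base points to their values, and then corrects each germ inside a small ball by the disc theorem; see [11] and [9, Chapter 8].)

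Let $h$ consist of the first $m$ components of this diffeomorphism. It is surjective and satisfies (A1) everywhere. Finally, a partition of unity joins the local definitions of $f$ to a function equal to $\|x\|^2$ outside a bounded set. □

## 6 Properties of the switches

The first theorem says that every safe rule is a descent method for one merit function, which is the same for all problems.

**Theorem 1 (A common merit function)** *For any switching rule $T$ the following are equivalent.*

*(a) $T$ is safe.*

*(b) $T$ has no loop.*

*(c) There is a function $V:\mathcal V\to\mathbb R$ such that, for every admissible $\xi$ and every $v'\in\mathcal V$,*
$$T_\xi(v')<T_\xi(v(\xi))\quad\Longrightarrow\quad V(v')<V(v(\xi)).$$

**Proof :** Lemmas 2 and 3 show that (a) implies (b). Under (c), $V$ decreases strictly at every iteration, which gives (a).

Assume (b). Write $v\succ v'$ if some admissible $\xi$ has $v(\xi)=v$ and $T_\xi(v')<T_\xi(v)$. Let $S(v)$ be the set of points reached from $v$ by one or more $\succ$ steps. It is a union of strict sublevel sets of merit functions, so it is open in $\mathcal V$. By (b), $v\notin S(v)$.

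Following Rader [12], take a countable base $U_1,U_2,\dots$ of $\mathcal V$ and put

$$V(v)=\sum_{i:\ U_i\subseteq S(v)}2^{-i}.$$

If $v\succ v'$, then $S(v')\subseteq S(v)$. Moreover, some $U_i$ containing $v'$ lies in $S(v)$, and it cannot lie in $S(v')$. Hence $V(v')<V(v)$. □

It is natural to require that a rule be unaffected when a constant is added to the objective. This means that $T_\xi$ does not depend on the entry $f$. The safe rules can then be listed.

**Theorem 2 (Classification)** *Suppose that $T$ does not depend on $f$. Then $T$ is safe if and only if there are $\epsilon\in[0,\infty]$ and $a:\mathcal P\to\mathbb R\cup\{+\infty\}$ such that every admissible state satisfies the following conditions.*

**(S1)** *If $T_\xi=\Phi_3$, then $R\le\epsilon$.*

**(S2)** *If $T_\xi=\Phi_P$, then $R\ge\epsilon$ and*
$$P(h)+a(P)=\min_{Q\in\mathcal P}\{Q(h)+a(Q)\}<\infty.$$

**Proof :** *Sufficiency.* After a step on $\Phi_3$ we have $R<\epsilon$. All later steps therefore use $\Phi_3$ and reduce it, so a periodic run contains no such step. Put

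$$V=f+\inf_{Q\in\mathcal P}\{Q(h)+a(Q)\}.$$

By (S2), a step on $\Phi_P$ satisfies

$$V^{(k+1)}\le\Phi_P(w^{(k+1)})+a(P)\le V^{(k)}-c\alpha^{(k)}\phi^{(k)}. \tag{9}$$

So a run consisting of such steps is not periodic either.

*Necessity of the threshold.* Suppose that admissible states $\xi$ and $\xi'$ select $\Phi_P$ and $\Phi_3$ respectively, and that $R<R'$. Lowering the entry $f'$ of $\xi'$ changes neither its selection nor its admissibility. For $f'$ low enough, $(\xi,\xi')$ is a loop, which contradicts Theorem 1. We may therefore take for $\epsilon$ the supremum of $R$ over the admissible states that select $\Phi_3$, or $0$ if there are none.

*Necessity of the minimum.* Call an admissible state that selects a penalty function a *penalty state*. If there are none, any $a$ will do. Otherwise, we claim that every cyclic list of penalty states, with selected terms $P_j$, satisfies

$$\sum_{j=1}^q\big(P_j(h_{j+1})-P_j(h_j)\big)\ge0. \tag{10}$$

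If the sum were $-q\mu<0$, we could reset the objective values by
$$f_{j+1}=f_j-P_j(h_{j+1})+P_j(h_j)-\mu.$$
This recursion is consistent around the list, and it produces a loop. So (10) holds.

We now use the construction of [13, 14]. Fix a penalty state $\xi_0$, and for $u\in\mathbb R^m$ define

$$\psi(u)=\inf\sum_{j=0}^{q}\big(P_j(h_{j+1})-P_j(h_j)\big),\qquad h_{q+1}=u.$$

The infimum is over $q\ge0$ and penalty states $\xi_1,\dots,\xi_q$. Then $\psi<\infty$, and $\psi(h_0)=0$ by (10).

Consider a penalty state with constraint value $h$ and selected term $P$. Appending it to the list gives

$$\psi(u)\le\psi(h)+P(u)-P(h)\qquad\text{for all }u. \tag{11}$$

The choice $u=h_0$ shows that $\psi(h)$ is finite. Define $a(Q)=\sup_u\{\psi(u)-Q(u)\}$, which is at least $-Q(h_0)$. Then $Q(h)+a(Q)\ge\psi(h)$ for all $Q$, and by (11) equality holds for $Q=P$. □

**Corollary 6.1** *Let $T$ be independent of $f$. The following statements refer to admissible states.*

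*(i) If $T$ is safe and also independent of the entry $y$, then it selects $\Phi_3$ either always or never.*

*(ii) A rule that uses only $\Phi_1$ and $\Phi_2$, with one fixed $\sigma>0$, is safe if and only if there is $b\in[-\infty,\infty]$ with the following property: $\|h\|^2-\|h\|_\infty$ is at most $b$ where $\Phi_2$ is selected, and at least $b$ where $\Phi_1$ is selected.*

*(iii) If a safe rule selects the functions $f+\sigma(\xi)\|h\|_\infty$, then $\|h\|_\infty<\|h'\|_\infty$ implies $\sigma(\xi)\ge\sigma(\xi')$.*

**Proof :** (i) Changing $y$ alone leaves $\delta x$ unchanged and, by (A1), makes $R$ arbitrarily large. So $\epsilon=\infty$ as soon as $\Phi_3$ is selected once.

(ii) This is (S2), with $b$ equal to the difference of the two constants $a(\cdot)$ divided by $\sigma$.

(iii) Adding the inequalities given by (S2) at the two states yields $(\sigma(\xi)-\sigma(\xi'))(\|h\|_\infty-\|h'\|_\infty)\le0$. □

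By (i), no test on $\|\delta x\|$, $\|h\|$ and $\langle g,\delta x\rangle$ alone can safely switch between a penalty function and the residual.

**Remark 6.1** The hypothesis on $f$ in Theorem 2 is needed. Select $\Phi_3$ when $R<\exp(\Phi_1)$, and $\Phi_1$ otherwise. This rule has no fixed threshold, but it is safe by Theorem 1 with $V=\min\{R,\exp(\Phi_1)\}$.

The next theorem shows that the cycles need not be exceptional runs.

**Theorem 3 (Stability of the cycles)** *Let (D1) be in force. Suppose that $T$ uses finitely many merit functions, and is constant near each state of some loop. Then, on some regular problem, Algorithm 1 has a cycle that attracts an open set of starting points. An attracting cycle persists under all sufficiently small $C^3$ perturbations of $f$ and $h$.*

**Proof :** Under (D1) all stepsizes in Lemma 2 equal $\alpha$. Put $\lambda=1/\alpha-1$. Since $\delta x\ne0$, at each point of the chain we can choose the free terms in (8) so that $H_i\,\delta x$ is $\lambda$ times the $i$-th column of $A$, and

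$$E[\delta x,\cdot,\cdot]=\lambda B+\sum_i[\delta y]_iH_i.$$

Then $F''[\delta w,\cdot]=\lambda F'$ at that point. Differentiating $F'(w)\,\delta w(w)=-F(w)$ shows that the derivative of $\delta w(\cdot)$ there is $-(1+\lambda)I=-I/\alpha$. Hence $G(w)=w+\alpha\,\delta w(w)$ has zero derivative at every point of the cycle.

Take $M$ large in Lemma 3. At a connector, by (∗), each of the finitely many merit functions strictly accepts $\alpha$ and strictly rejects the larger stepsizes. Near a state of the loop only one merit function occurs, and it does the same. So Algorithm 1 coincides with $G$ near the cycle, and $G^{4q}$ is a contraction of a small closed ball into its interior. Both properties survive small $C^3$ perturbations. □

## 7 Global and local convergence

Under the assumptions usually made for a single merit function, the rules of Theorem 2 also converge.

**Theorem 4** *Let $T$ satisfy (S1) and (S2). Suppose that Algorithm 1 generates an infinite sequence in a compact set on which (A1) and (A2) hold. Suppose that the selected penalty terms are uniformly bounded on bounded sets, and that $\phi^{(k)}\ge\gamma\|\delta x^{(k)}\|^2$, for a fixed $\gamma>0$, whenever a penalty function is selected. Then $w^{(k)}$ converges to a KKT point. If $\epsilon>0$, then eventually $\alpha^{(k)}=1$ and the convergence is Q-quadratic.*

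**Proof :** On the compact set, $F'$ and its inverse are bounded.

Suppose first that $\Phi_3$ is selected once, and hence at all later iterations. By (4),
$$\|F(w+\alpha\delta w)\|\le(1-\alpha+C'\alpha^2R)R.$$
So (2) holds whenever $C'\alpha R\le1-2c$. The stepsizes are therefore bounded away from zero, and $R^{(k)}$ decreases geometrically. The steps are summable, and eventually they are full Newton steps. This proves all the assertions in this case.

Suppose now that only penalty functions are selected. Convex functions that are uniformly bounded on bounded sets are uniformly Lipschitz on bounded sets. Thus (3) holds with a single constant $C$, and $\alpha^{(k)}\ge\bar\alpha>0$.

Let $P^{(k)}$ be the term selected at iteration $k$. Condition (S2) at the starting point gives
$$a(P^{(k)})\ge V^{(0)}-f(x^{(0)})-P^{(k)}(h(x^{(0)})).$$
Hence $V^{(k)}$ is bounded below, and (9) yields $\delta x^{(k)}\to0$.

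By (1), $\hat y^{(k)}$ differs by $o(1)$ from the least squares multiplier at $x^{(k)}$. That multiplier is uniformly continuous on the compact set, so $\hat y^{(k+1)}-\hat y^{(k)}\to0$. From

$$\delta y^{(k+1)}=(1-\alpha_y^{(k)})\,\delta y^{(k)}+\hat y^{(k+1)}-\hat y^{(k)},\qquad\alpha_y^{(k)}\ge\bar\alpha,$$

we obtain $\delta y^{(k)}\to0$. Consequently $R^{(k)}\to0$, which by (S2) is possible only if $\epsilon=0$. The zeros of $F$ in the compact set are isolated and the steps tend to zero, so the sequence converges to one of them. □

## 8 Strongly convex problems

The problems of Lemma 3 are in general nonconvex. We now show that the threshold is necessary even without nonconvexity or constraints.

Let $m=0$. Let $\mathcal C$ be the class of $C^\infty$ functions on $\mathbb R^n$ that satisfy $\mu I\preceq\nabla^2f\preceq LI$ for some $0<\mu\le L$ depending on $f$. The two merit functions are $f$ and $\Phi_3=\frac12\|g\|^2$, and every state with $g\neq0$ is admissible.

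**Theorem 5** *Let $n\ge3$, and let $T$ be a function of $(g,B)$. The following are equivalent.*

*(a) For every $f\in\mathcal C$ and every starting point, Algorithm 1 reaches or converges to the minimizer.*

*(b) Algorithm 1 has no cycle of period four for any $f\in\mathcal C$.*

*(c) There is $\epsilon\in[0,\infty]$ such that $T$ selects $\Phi_3$ when $0<\|g\|<\epsilon$, and $f$ when $\|g\|>\epsilon$.*

**Proof :** Under (c) a single merit function is used from some iteration on, and its level sets are bounded. The proof of Theorem 4 applies with $\gamma=\mu$ and gives (a). Clearly (a) implies (b). We assume that (c) fails, and construct a cycle in three parts.

*The four points.* There are states $(g_1,B_1)$ and $(g_3,B_3)$ that select $f$ and $\Phi_3$ respectively, with $0<\|g_1\|<\|g_3\|$. Put $d_i=-B_i^{-1}g_i$ for $i=1,3$.

We may assume that $g_1,g_3$ are linearly independent, and likewise $d_1,d_3$. To arrange this, take a state $(g,I)$ with $g$ of intermediate norm and generic direction. Substitute it for whichever of the two states makes the same selection.

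Fix $r\in(\|g_1\|,\|g_3\|)$. Choose $\beta\in\Theta$ so small that $\kappa=(1-2c\beta)^{1/2}$ satisfies $\|g_1\|<\kappa r$ and $r<\kappa\|g_3\|$. Choose $x_3\notin\operatorname{span}\{d_1,d_3\}$ with
$$\langle g_1,x_3\rangle<0<\langle g_3,x_3\rangle,$$
and so long that $x_4=x_3+\beta d_3$ satisfies $\langle g_1,x_4\rangle<0$. The vectors $d_1,x_3,x_4$ are linearly independent.

Some vector of norm $r$ is orthogonal to $x_4$ and has positive inner product with $d_3$. Rotating it slightly gives, for all small $\tau>0$, a vector $g_4$ with

$$\|g_4\|=r,\qquad\langle g_4,x_4\rangle=2\tau,\qquad\beta\langle g_4,d_3\rangle>2\tau.$$

Fix such a $\tau$ with $\tau<-\langle g_1,x_3\rangle$. Choose $g_2$ with $\langle g_2,x_3\rangle=\langle g_2,x_4\rangle=-2\tau$, and with $\langle g_2,d_1\rangle>0$ so large that $\|g_3\|<\kappa\|g_2\|$. For a small $\alpha\in\Theta$ put

$$x_1=0,\qquad x_2=\alpha d_1,\qquad(f_1,f_2,f_3,f_4)=\big(0,\ \tfrac12\alpha\langle g_1,d_1\rangle,\ -\tau,\ \tau\big).$$

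We claim that

$$\Delta_{ij}:=f_j-f_i-\langle g_i,x_j-x_i\rangle>0\qquad(i\ne j). \tag{12}$$

We have $\Delta_{12}=-\frac12\alpha\langle g_1,d_1\rangle>0$ and $\Delta_{21}=\Delta_{12}+\alpha\langle g_2,d_1\rangle>0$. As $\alpha\to0$, the other quantities have the following limits, all of them positive.

| Quantity | Limit |
|---|---|
| $\Delta_{13}$ | $-\tau-\langle g_1,x_3\rangle$ |
| $\Delta_{14}$ | $\tau-\langle g_1,x_4\rangle$ |
| $\Delta_{23},\ \Delta_{41},\ \Delta_{42}$ | $\tau$ |
| $\Delta_{24}$ | $3\tau$ |
| $\Delta_{31},\ \Delta_{32}$ | $\tau+\langle g_3,x_3\rangle$ |
| $\Delta_{34}$ | $2\tau-\beta\langle g_3,d_3\rangle$ |
| $\Delta_{43}$ | $\beta\langle g_4,d_3\rangle-2\tau$ |

This proves (12) for small $\alpha$.

*The steps.* For $i=2,4$ put $d_i=(x_{i+1}-x_i)/\beta$, where $x_5=x_1$. Then $\langle g_i,d_i\rangle<0$, so some positive definite $B_i$ satisfies $B_id_i=-g_i$. The stepsizes $\alpha,\beta,\beta,\beta$ lead around the four points.

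The ratio of actual to predicted decrease of $f$ equals $\frac12$ at $x_1$ and $x_4$. At $x_2$ it tends to $\frac12$ as $\alpha\to0$. So for small $\alpha$, condition (2) holds strictly for $f$ at $x_1,x_2,x_4$. By the three inequalities involving $\kappa$, it holds strictly for $\Phi_3$ at $x_2,x_3,x_4$. The selections at $x_2$ and $x_4$ are therefore irrelevant.

*The function.* For small $\mu>0$, and with $s=x-x_i$, define

$$\pi_i(x)=f_i+\langle g_i,s\rangle+\tfrac\mu2\|s\|^2+\mu\Big(\sqrt{\mu^2+\langle s,(B_i-\mu I)s\rangle}-\mu\Big).$$

At $x_i$ this function has value $f_i$, gradient $g_i$ and Hessian $B_i$. The function $\pi_i-\frac\mu2\|x\|^2$ is convex, with bounded gradient and Hessian. By (12), $\pi_j(x_j)>\pi_i(x_j)$ for $i\ne j$ when $\mu$ is small.

Let $\mathcal M$ be the convolution of the maximum function on $\mathbb R^4$ with an even nonnegative mollifier of small support. It is smooth, convex and nondecreasing in each argument. It has bounded first and second derivatives, and it commutes with adding a constant to all arguments. Hence $\mathcal M(\pi_1,\dots,\pi_4)$ belongs to $\mathcal C$. It equals $\pi_i$ near $x_i$.

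The $x_i$ are the vertices of a tetrahedron. Each rejected point lies on an edge extended beyond a vertex, so it lies outside the tetrahedron. For each rejected point take an affine function $\ell$ that is positive there and negative on the tetrahedron, and add the term $M\chi(\ell(x))$. Here $\chi$ is smooth and convex, has bounded second derivative, and vanishes exactly on $(-\infty,0]$.

The resulting function $f$ belongs to $\mathcal C$ and is unchanged near the $x_i$. As $M\to\infty$, its value at each rejected point $u$ tends to infinity. So does the norm of its gradient, because $f(u)-f(0)\le\|\nabla f(u)\|\,\|u\|$. For large $M$ both merit functions reject all these points, and Algorithm 1 cycles through $x_1,\dots,x_4$. □

In particular, activating $\Phi_3$ exactly when the Newton step is shorter than a positive tolerance produces a cycle on some strongly convex function, however small the tolerance. The same holds for a tolerance on the Newton decrement.

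## 9 A cycle for PDIP

The algorithm of [15] has bounds $x\ge0$ with multipliers $z$, a barrier parameter $\rho$ and a nondecreasing penalty parameter. It is therefore not literally an instance of Algorithm 1, and we treat it directly.

We use the version without the safeguard, which is tested in [15, Table 3]. We take exact Hessians and the parameters of [15, Section 10]:

$$\rho^{(0)}=1,\quad\sigma^{(0)}=0,\quad\epsilon_h=10^{-6},\quad\epsilon_d=10^{-4},\quad\delta=10,\quad c=10^{-4},\quad\zeta=0.9.$$

The switching test of that algorithm contains a free parameter $r^{(k)}$. Its upper bound in [15] is void when $n=m$, as below, and we allow any $r^{(k)}\in(0,0.9]$.

**Theorem 6** *Let $h:\mathbb R\to\mathbb R$ be smooth with $h'>0$, and let*

$$h(x)=0.01\,(x-11)\ \text{ for }x\le10.25,\qquad h(x)=0.0098\,(x-10)\ \text{ for }x\ge10.75.$$

*Apply the algorithm just described to minimizing $x$ subject to $h(x)=0$ and $x\ge0$. If $x^{(0)}$ is sufficiently close to $10$ and $0<z^{(0)}\le0.2$, the subsequent primal iterates are $11,10,11,10,\dots$*

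**Proof :** The barrier objective is $x-\rho\log x$ with $0<\rho\le1$. Its increase from $10$ to $11$ lies in $[0.9,1]$. The Newton step is $1$ at $x=10$ and $-1$ at $x=11$, and the bound permits both unit steps.

We have $z+\delta z=(\rho-z\,\delta x)/x<0.2$, so the dual step keeps $z$ in $(0,0.2]$. The Hessian of the Lagrangian vanishes at both points. The Hessian of the reduced system is therefore $N=z/x\in(0,0.02]$.

At $x=10$ the step increases the barrier objective and is longer than $\epsilon_d$, so $\Phi_1$ is activated. The new multiplier is $\hat y=100(N+1-\rho/10)\in[90,102]$. The update $\sigma:=\max\{1000|\hat y|+10,\sigma\}$ gives

$$9\cdot10^4<\sigma<1.03\cdot10^5.$$

The unit step changes $\Phi_1$ by at most $1-0.0002\,\sigma<-17$. The required decrease is $c(\sigma|h|-\hat yh)<0.11$, so the step is accepted.

At $x=11$ the switching test gives $r^{(k)}-1+\rho/11<0$. So $\Phi_2$ is activated and $\sigma$ is unchanged. The unit step changes $\Phi_2$ by at most $-0.9+3.96\cdot10^{-6}\sigma<-0.49$. The required decrease is at most $c(1+2\sigma h^2)<0.003$, so this step is accepted too.

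From a starting point near $10$ the first step lands exactly on $11$, and the strict bounds on $\sigma$ and on the decrease persist. □

The infeasibility never falls below $0.0098$, although the penalty parameter stays bounded and every stepsize is unity. The two selections are in the order forbidden by Corollary 6.1(ii), since $h^2-|h|$ is smaller at $10$ than at $11$.

## 10 Conclusions

For the exact-Hessian Newton method with backtracking, a switching rule without memory avoids cycles on all regular problems exactly when all its steps decrease one common function. If the rule ignores the objective value, it may pass to the KKT residual only through a threshold on that residual, and it can never switch back. Before that point, it must select the smallest of a fixed family of shifted penalty functions.

The classification does not cover rules that store information, rules that see the position of the iterate, or problem classes with known derivative bounds. For the algorithm of [15], Theorem 6 shows that the safeguard cannot simply be dropped.
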